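\documentclass{article}

\usepackage{algorithm}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\eps}{\varepsilon}

\title{A sharp interpolation analysis for performance estimation of the block coordinate descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Performance estimation of block coordinate descent (BCD) replaces an unknown convex function, smooth in each of $p$ blocks, by $n$ sampled triples (point, gradient, value) subject to pairwise inequalities. These inequalities do not guarantee that such a function exists. We determine how much they lose, and how much stronger conditions can recover. If every $k$ of the triples can be interpolated, then all of them can, once the Lipschitz constants are multiplied by $O(\min\{p,\ln n/\ln k\})$. When the block dimensions are unrestricted, this order is optimal for all $p$ and all $2\le k\le n$, and for fixed $k$ the optimal factor tends to exactly $p$ as $n\to\infty$. For pairs the factor is at most $(\sqrt{2\ln n}+\sqrt3)^2$, which is asymptotically exact for $p\ge 2n$. The logarithmic upper bounds hold for smoothness in an arbitrary norm, in every dimension. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time test achieves a factor $o(\ln n)$ for all $p$. As a consequence of the bound for pairs, the standard relaxation brackets the true worst case of $N$ cycles of BCD up to a factor $O(\ln(Np+2))$ in the step size and in the value.
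\end{abstract}

%=============================================
\section{Introduction and problem statement}
\label{sec:intro}

Block coordinate descent (BCD) is used for problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^D} f(x)
\end{equation}
in which full gradients are too expensive. We work in the setting of Shi and Liu~\cite{SL}.
\begin{itemize}
\item The identity matrix is split into column blocks $[\bU_1,\dots,\bU_p]$, and $\nabla_i f=\bU_i^\top\nabla f$. The function $f$ is convex and differentiable, and for given $L_1,\dots,L_p>0$,
\[
\|\nabla_i f(x+\bU_i h)-\nabla_i f(x)\|_2\le L_i\|h\|_2\qquad\text{for all }x,\ h,\ i.
\]
The class of such functions is $\cF_{\bL,\bU}$.
\item The function $f$ has a minimizer $x_*$.
\end{itemize}
The basic method visits the blocks in a fixed order.

\begin{algorithm}[H]
\caption{The cyclic BCD method}
\label{alg:bcd}
\textbf{Input}: $x_0\in\R^D$, a step size $\eta>0$, a number of cycles $N$.

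1: \textbf{for} $t=0,1,\dots,Np-1$

2: \quad Put $i=1+(t\bmod p)$ and $x_{t+1}=x_t-\dfrac{\eta}{L_i}\bU_i\nabla_i f(x_t)$.

\textbf{Output}: $x_{Np}$.
\end{algorithm}

Its worst case is harder to analyze than that of its randomized counterpart~\cite{Nes,BT,SY}. Following Drori and Teboulle~\cite{DT}, Shi and Liu wrote this worst case as a Performance Estimation Problem (PEP). With a bound on the initial distance, it reads
\begin{equation}\tag{P}\label{P}
\sup\big\{f(x_{Np})-f(x_*)\;:\;f\in\cF_{\bL,\bU},\ \ \nabla f(x_*)=0,\ \ \|x_0-x_*\|_2\le R,\ \ (x_t)\text{ as in Algorithm~\ref{alg:bcd}}\big\}.
\end{equation}
They replaced $f$ by the triples $(x_a,g_a,f_a)=(x_a,\nabla f(x_a),f(x_a))$, $a\in\{0,\dots,Np,*\}$, and showed \cite[Lemma~1.1]{SL} that
\begin{equation}\label{eq:pair}
f_a-f_b-\ve{g_b}{x_a-x_b}\ \ge\ \frac1{2L_i}\|\bU_i^\top(g_a-g_b)\|_2^2\qquad\text{for all }a,\ b,\ i .
\end{equation}
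Keeping only these inequalities gives the relaxation
\begin{equation}\tag{P1}\label{P1}
\sup\Big\{f_{Np}-f_*\;:\;\eqref{eq:pair},\ \ g_*=0,\ \ \|x_0-x_*\|_2\le R,\ \ x_{t+1}=x_t-\frac{\eta}{L_i}\bU_i\bU_i^\top g_t,\ \ i=1+(t\bmod p)\Big\}.
\end{equation}
For large blocks this is a semidefinite program in $p$ Gram matrices. Kamri, Glineur, Hendrickx and Necoara~\cite{KGHN} point out that the closed-form rate in \cite[Theorem~3.1]{SL} is incorrect. Inequality~\eqref{eq:pair} and the relaxation are valid, however, and they are the basis of the computer-aided analysis in~\cite{KGHN}.

How far is \eqref{P1} from \eqref{P}? For $p=1$ they coincide: by the interpolation theorem of Taylor, Hendrickx and Glineur~\cite{THG}, all data satisfying \eqref{eq:pair} come from a function in the class. For several blocks, \eqref{eq:pair} is sufficient for two triples but not for three \cite[Theorem~2.4]{KGHN}. Remark~2.2 of that paper suggests looking for conditions on three or more points, and stronger necessary conditions were derived in~\cite{RHT}. The only general estimate of the loss that we know of is a factor $p$ in the Lipschitz constants, which comes from a comparison with Euclidean smoothness as in~\cite{KHG}. It says little about large scale problems, where $p$ is huge. The extension theorem of Azagra, Le Gruyer and Mudarra~\cite{ALM} allows other norms, but its constant depends on the smoothness of the norm and does not remove this factor. Zoll and Grimmer~\cite{ZG} recently proved interpolation up to a constant factor for a different, Euclidean, class.

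We measure the loss as follows. For $2\le k\le n$, let $\Gamma(p,n,k)$ be the least number $\Gamma$ with this property, for blocks of any dimensions:
\begin{quote}
if every $k$ or fewer among at most $n$ given triples can be interpolated by a function of $\cF_{\bL,\bU}$, then all of them can be interpolated by a function of $\cF_{\Gamma\bL,\bU}$.
\end{quote}
Rescaling the blocks shows that $\Gamma$ does not depend on $\bL$. The hypothesis is the strongest possible necessary condition on $k$ points, and for $k=2$ it is exactly \eqref{eq:pair}. Our main result, Theorem~\ref{thm:main}, is that for an absolute constant $C$,
\[
\frac18\min\Big\{p,\frac{\ln n}{\ln k}\Big\}\ \le\ \Gamma(p,n,k)\ \le\ \min\Big\{p,\ C\,\frac{\ln n}{\ln k}\Big\}.
\]
We find the exact leading constant in two regimes: $\Gamma(p,n,2)\sim2\ln n$ when $p\ge2n$, and $\Gamma(p,n,k)\to p$ as $n\to\infty$ with $p$ and $k$ fixed. Thus the pairwise inequalities lose only a logarithm, whatever the number of blocks, and conditions on any fixed number of points improve on them by at most a constant factor. Under a standard complexity hypothesis, no polynomial-time test loses $o(\ln n)$ either (Theorem~\ref{thm:hard}). The logarithmic upper bounds do not use the block structure. They extend the theorem of~\cite{THG} to every norm, with a loss independent of the dimension.

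Section~\ref{sec:relax} derives exact interpolation conditions, Section~\ref{sec:bounds} proves the bounds, and Section~\ref{sec:test} applies them to Algorithm~\ref{alg:bcd}.

\subsection{Lemmas}
\label{sec:lemmas}

Unless stated otherwise, $\|\cdot\|$ is an arbitrary norm on $\R^D$ and $\|\cdot\|_*$ is its dual. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line. A convex function $f:\R^D\to\R$ is \emph{$K$-smooth} if
\begin{equation}\label{eq:smooth}
f(x+h)+f(x-h)-2f(x)\le K\|h\|^2\qquad\text{for all }x,h .
\end{equation}
The \emph{block norm} and its dual are
\[
\|x\|=\sum_{i=1}^p\sqrt{L_i}\,\|\bU_i^\top x\|_2,\qquad \|g\|_*=\max_i\frac{\|\bU_i^\top g\|_2}{\sqrt{L_i}} .
\]
In all computations with this norm we rescale so that $L_i=1$. The first lemma is well known.

\begin{lemma}\label{lem:norm}
A convex function $f$ is $K$-smooth if and only if it is differentiable and
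\begin{equation}\label{eq:upper}
f(x+h)\le f(x)+\ve{\nabla f(x)}{h}+\tfrac K2\|h\|^2\qquad\text{for all }x,h .
\end{equation}
For the block norm, this holds if and only if $f\in\cF_{K\bL,\bU}$.
\end{lemma}

Next we need a smooth substitute for the squared maximum norm. Nemirovski's choice, a squared $\ell_q$ norm, has smoothness constant about $2e\ln n$ (see~\cite{DGVW}). The following lemma removes the factor $e$ asymptotically. Put
\[
\kappa_n=\big(\sqrt{2\ln n}+\sqrt3\big)^2 .
\]

\begin{lemma}\label{lem:Phi}
For $n\ge2$ there is a convex function $\Phi:\R^n\to\R$ that is $\kappa_n$-smooth for $\|\cdot\|_\infty$ and satisfies $\Phi(0)=0$ and $\Phi(v)\ge\frac12\|v\|_\infty^2$.
\end{lemma}

A \emph{walk} is a finite dyadic martingale $X=\sum_{t=1}^T\eps_th_t$. Here the $\eps_t$ are independent uniform signs, and $h_t\in\R^D$ is a function of $\eps_1,\dots,\eps_{t-1}$. Zero steps are allowed. We write $Q(X)=\sum_t\|h_t\|^2$. For a finite set $V\subset\R^D$ put
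\[
\rho_V(x)=\max_{u\in V}|\ve{u}{x}|,\qquad
\tau(V)=\sup\{\E\rho_V(X):Q(X)\le1\text{ surely}\},\qquad
\tau_k(V)=\max_{W\subset V,\ |W|\le k}\tau(W),
\]
with $\rho_\emptyset=0$. Then
\begin{equation}\label{eq:tau}
\max_{u\in V}\|u\|_*\ \le\ \tau(V)\ \le\ \sqrt{2\ln(2|V|)}\,\max_{u\in V}\|u\|_* .
\end{equation}
The left inequality comes from walks with one step. The right one is the usual bound for a maximum of subgaussian variables, since $\E e^{\lambda\ve{u}{X}}\le e^{\lambda^2\|u\|_*^2/2}$ when $Q(X)\le1$.

The third lemma is an instance of the good-$\lambda$ method of Burkholder and Gundy~\cite{Bur}.

\begin{lemma}\label{lem:moments}
Let $\Theta:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\Theta(0)=0$ and $\Theta(ct)\le c^4\Theta(t)$ for $c\ge1$. For every finite $V$ and every walk $X$,
\[
\E\,\Theta(\rho_V(X))\le C_0\,\E\,\Theta\big(\tau(V)\sqrt{Q(X)}\big).
\]
\end{lemma}

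The last lemma is the main new tool. It says that the growth rate of $\tau_n(V)^2$ in $\ln n$ is already visible on small subsets.

\begin{lemma}\label{lem:sample}
For every norm, every finite $V$ and all integers $2\le k\le n$,
\[
\frac{\tau_n(V)^2}{\ln n}\le C\,\frac{\tau_k(V)^2}{\ln k}.
\]
\end{lemma}

The four lemmas are proved in the appendices.

%=============================================
\section{Relaxations of the PEP}
\label{sec:relax}

Let $\cS=\{(x_a,g_a,f_a)\}_{a\in I}$ be a finite family of triples. A function $f$ \emph{interpolates} $\cS$ if $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$ for all $a$. Let $K(\cS)\in[0,\infty]$ be the infimum of the $K>0$ for which a $K$-smooth convex interpolant exists. The $k$-point relaxation sees only
\[
K_k(\cS)=\max\{K(\cS'):\cS'\subset\cS,\ |\cS'|\le k\}.
\]
Multiplying all $g_a$ and $f_a$ by a positive number multiplies both quantities by that number. So $\Gamma(p,n,k)$ is the best constant in $K(\cS)\le\Gamma K_k(\cS)$ for block norms and $|I|\le n$. Define
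\begin{gather*}
\ell_b(x)=f_b+\ve{g_b}{x-x_b},\qquad B_{ab}=f_a-\ell_b(x_a),\\
M_a(x)=\max_{b\in I}\big\{\ve{g_b-g_a}{x}-B_{ab}\big\}=\max_{b\in I}\ell_b(x_a+x)-\ell_a(x_a+x).
\end{gather*}
Taking $b=a$ shows that $M_a\ge0$. A \emph{$K$-majorant at $a$} is a $K$-smooth convex function $\phi$ with $\phi\ge M_a$ and $\phi(0)=0$. We now reformulate the interpolation problem in three steps, none of which loses anything.

\paragraph{From interpolants to majorants.}
If $f$ is a $K$-smooth convex interpolant, then $(f-\ell_a)(x_a+\cdot)$ is a $K$-majorant at $a$. Conversely, suppose that there is a $K$-majorant $\phi_a$ at every $a$. The function $F_a(x)=\ell_a(x)+\phi_a(x-x_a)$ lies above every $\ell_b$, and $F_a(x_a)=f_a$. As in~\cite{ALM}, take the convex envelope
\[
f(x)=\inf\Big\{\sum_a\lambda_aF_a(y_a)\;:\;\lambda_a\ge0,\ \sum_a\lambda_a=1,\ \sum_a\lambda_ay_a=x\Big\}.
\]
It is convex and satisfies $\max_b\ell_b\le f\le\min_aF_a$. Shifting all the $y_a$ by $h$, and then by $-h$, shows that $f$ inherits \eqref{eq:smooth} from the $F_a$. In particular $f$ is differentiable. Since $\ell_a\le f$ with equality at $x_a$, the function $f$ interpolates $\cS$.

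\paragraph{From majorants to walks.}
If a $K$-majorant at $a$ exists, then applying \eqref{eq:smooth} to one step at a time gives
\begin{equation}\label{eq:walk}
\E M_a(X)\le\tfrac K2\,\E Q(X)\qquad\text{for every walk }X .
\end{equation}
For the converse we use the extremal function from Pisier's renorming theorem~\cite{Pis}; see~\cite{SST} for its use in online learning. Assume \eqref{eq:walk}, and put
\[
\phi(x)=\sup_X\E\big[M_a(x+X)-\tfrac K2Q(X)\big].
\]
The zero walk gives $\phi\ge M_a\ge0$, and \eqref{eq:walk} then gives $\phi(0)=0$. The function $\phi$ is finite because $M_a$ is Lipschitz, and it is a supremum of convex functions. A walk may begin with the step $\eps_1h$ and continue in two unrelated ways according to $\eps_1$. Hence
\[
\phi(x)\ge\tfrac12\phi(x+h)+\tfrac12\phi(x-h)-\tfrac K2\|h\|^2 ,
\]
so $\phi$ is a $K$-majorant at $a$.

\paragraph{Eliminating the steps.}
Taking the maximum in $M_a(X)$ amounts to choosing a label $b(\eps)\in I$ for each $\eps\in\{\pm1\}^T$. For fixed labels put
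\[
d_t=\E[\eps_t\,g_{b(\eps)}\mid\eps_1,\dots,\eps_{t-1}].
\]
Then $\E\ve{g_{b(\eps)}-g_a}{X}=\sum_t\E\ve{d_t}{h_t}$. The steps can be optimized separately, and the maximum of $\ve{d_t}{h}-\frac K2\|h\|^2$ over $h$ is $\|d_t\|_*^2/(2K)$. We have proved the following exact conditions.

\begin{theorem}\label{thm:exact}
For any norm, any finite $\cS$ and any $K>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cS$ has a $K$-smooth convex interpolant.
\item[(ii)] There is a $K$-majorant at every $a\in I$.
\item[(iii)] Inequality \eqref{eq:walk} holds for every $a\in I$.
\item[(iv)] For every $a\in I$, every $T\ge1$ and every labeling $b:\{\pm1\}^T\to I$,
\[
\E B_{a,b(\eps)}\ \ge\ \frac1{2K}\sum_{t=1}^T\E\|d_t\|_*^2 .
\]
\end{enumerate}
The last three conditions are also equivalent for each fixed $a$.
\end{theorem}

Let $K^a(\cS)$ be the infimum of the $K>0$ for which \eqref{eq:walk} holds at $a$. Then $K(\cS)=\max_aK^a(\cS)$, and these infima are attained when they are positive and finite.

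A $K$-majorant is minimal at $0$, so by \eqref{eq:upper} it lies below $\frac K2\|x\|^2$. Therefore (ii) implies
\begin{equation}\label{eq:pairnorm}
B_{ab}\ge\frac1{2K}\|g_a-g_b\|_*^2\qquad\text{for all }a,b .
\end{equation}
For the block norm and $K=1$ this is \eqref{eq:pair}. Put $w_{ab}=(g_b-g_a)/\|g_b-g_a\|_*$, with $w_{ab}=0$ if $g_b=g_a$. Under \eqref{eq:pairnorm}, Young's inequality gives
\begin{equation}\label{eq:young}
M_a(x)\le\tfrac K2\max_b\ve{w_{ab}}{x}^2 .
\end{equation}
For two triples, the right side is a $K$-majorant. Hence $K_2(\cS)$ is the best constant in \eqref{eq:pairnorm}, in agreement with~\cite{KGHN}.

\paragraph{Reduction to one scale.}
The numbers $B_{ab}$ can have very different magnitudes. We show that different magnitudes interact only through an absolute constant. Assume that all $B_{ab}\ge0$, and put
\[
V_{a,r}=\{g_b-g_a:B_{ab}\le r^2\},\qquad \omega_a=\sup_{r>0}\frac{\tau(V_{a,r})^2}{r^2}.
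\]
Since $M_a\ge0$, we have $\rho_{V_{a,r}}(x)\le r^2+M_a(x)+M_a(-x)$. Suppose that \eqref{eq:walk} holds, and apply it to $\pm\theta X$, where $Q(X)\le1$. This gives $\theta\,\tau(V_{a,r})\le r^2+K\theta^2$. The choice $\theta=r/\sqrt K$ yields $\omega_a\le4K$.

In the other direction, let $\omega_a<\infty$. If $B_{ab}=0$, then \eqref{eq:tau} gives $\|g_b-g_a\|_*\le r\sqrt{\omega_a}$ for all $r>0$, so $b$ contributes the zero function to $M_a$. Every other $b$ satisfies $r^2/4<B_{ab}\le r^2$ for some $r\in2^{\mathbb Z}$. Let $\Theta(t)=\min\{t,t^4\}$, so that $\Theta(t)\ge(t-1)_+$. Then
\[
M_a(x)\le\sum_{r\in2^{\mathbb Z}}\frac{r^2}{4}\,\Theta\Big(\frac{4\rho_{V_{a,r}}(x)}{r^2}\Big).
\]
For $y\ge0$, summing two geometric series gives
\[
\sum_{r\in2^{\mathbb Z}}r^2\,\Theta(y/r)=\sum_{r\le y}ry+\sum_{r>y}\frac{y^4}{r^2}\le4y^2 .
\]
Apply Lemma~\ref{lem:moments} to each term, and then use this estimate with $y=4\sqrt{\omega_aQ(X)}$. We obtain $\E M_a(X)\le16C_0\,\omega_a\,\E Q(X)$. This proves a formula for the interpolation constant up to an absolute factor.

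\begin{theorem}\label{thm:scale}
For any norm and any finite $\cS$ with all $B_{ab}\ge0$,
\[
\tfrac14\,\omega_a\le K^a(\cS)\le32C_0\,\omega_a\qquad(a\in I).
\]
\end{theorem}

%=============================================
\section{New bounds on the relaxations}
\label{sec:bounds}

\subsection{Conditions on two points}

Let $|I|=n\ge2$, and suppose that \eqref{eq:pairnorm} holds. The linear map $x\mapsto(\ve{w_{ab}}{x})_{b\in I}$ has norm at most $1$ from $\|\cdot\|$ to $\|\cdot\|_\infty$. By Lemma~\ref{lem:Phi} and \eqref{eq:young},
\[
\phi_a(x)=K\,\Phi\big((\ve{w_{ab}}{x})_{b\in I}\big)
\]
is a $\kappa_nK$-majorant at $a$. Hence $K(\cS)\le\kappa_nK_2(\cS)$. For the block norm we also have $\|x\|_2^2\le\|x\|^2\le p\|x\|_2^2$, so $\frac{pK}2\|x\|_2^2$ is a $pK$-majorant. This recovers the known bound $K(\cS)\le pK_2(\cS)$.

The lower bounds of this section all use the following data. Let $V$ be a nonempty finite set of vectors, each of whose $p$ blocks has Euclidean length $1$. Put
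\begin{equation}\label{eq:star}
\cS_V=\{(0,0,0)\}\cup\{(u,u,p-\tfrac12):u\in V\},
\end{equation}
with indices $0$ and $u\in V$. Then $\ell_u(x)=\ve{u}{x}-\frac12$, and
\[
B_{0u}=\tfrac12=\tfrac12\|u\|_*^2,\qquad B_{u0}=p-\tfrac12\ge\tfrac12\|u\|_2^2,\qquad B_{uu'}=\tfrac12\|u-u'\|_2^2 .
\]
So $K_2(\cS_V)=1$, and $\frac12\|x\|_2^2$ is a $1$-majorant at every $u\in V$. Consequently
\begin{equation}\label{eq:starK}
K(\cS_V)=\max\{1,K^0(\cS_V)\},\qquad M_0(x)=\Big(\max_{u\in V}\ve{u}{x}-\tfrac12\Big)_+ .
\end{equation}
Adding a block in which all $x_a$ and $g_a$ vanish changes neither $K$ nor $K_k$: an interpolant can be restricted to the old variables, or extended as a constant in the new ones. Hence $\Gamma$ is nondecreasing in $p$.

Let $p'$ be a power of two in $[n,2n]$. Take $p'$ scalar blocks, and let $V$ consist of $n-1$ rows of a Hadamard matrix of order $p'$. Let $Z$ be a centered Gaussian vector with independent coordinates of variance $1/p'$. The variables $\ve{u}{Z}$, $u\in V$, are independent standard Gaussians. If $\phi$ is a $K$-majorant at $0$, then \eqref{eq:upper}, applied to one coordinate at a time, gives
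\[
\theta\,\E\max_{u\in V}\ve{u}{Z}-\tfrac12\le\E\phi(\theta Z)\le\tfrac K2\theta^2 .
\]
With $\theta=K^{-1/2}$ we get $K\ge(\E\max_u\ve{u}{Z})^2=(2-o(1))\ln n$. The same Gaussian maximum gives the classical lower bound for prediction with expert advice~\cite{CL}. Together the two estimates prove the next theorem.

\begin{theorem}\label{thm:pair}
For any norm on $\R^D$, any $n\ge2$ triples that satisfy \eqref{eq:pairnorm} have a convex interpolant that is $(\sqrt{2\ln n}+\sqrt3)^2K$-smooth. The leading constant is optimal: uniformly in $p\ge2n$,
\[
\Gamma(p,n,2)=(2+o(1))\ln n\qquad(n\to\infty).
\]
\end{theorem}

\subsection{Conditions on $k$ points}

\paragraph{Upper bound.}
Let $|I|\le n$, $2\le k\le n$ and $K_k(\cS)<\infty$. Then all $B_{ab}\ge0$. Fix $a$ and $r$, and write $V=V_{a,r}$. A set $W\subset V$ with at most $k-1$ elements comes from at most $k$ triples, including triple $a$. Theorem~\ref{thm:scale}, applied to those triples, gives $\tau(W)^2\le4K_k(\cS)r^2$. A set with $k$ elements is a union of two such sets, and $\tau$ is subadditive under unions. So
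\[
\tau_k(V)^2\le16K_k(\cS)\,r^2 .
\]
In low dimension we can also thin out $V$. Give the span of $V$ the norm whose unit ball is $\operatorname{conv}(V\cup-V)$, and take a maximal $\frac12$-separated subset $W\subset V$. A volume comparison gives $|W|\le5^D$, and maximality gives $\rho_V\le\rho_W+\frac12\rho_V$. Hence $\tau(V)\le2\tau_{n'}(V)$ for $n'=\max\{k,\min\{n,5^D\}\}$.

Lemma~\ref{lem:sample} now gives $\omega_a\le C\frac{\ln n'}{\ln k}K_k(\cS)$. By Theorem~\ref{thm:scale}, in every norm,
\begin{equation}\label{eq:localglobal}
K(\cS)\le C\max\Big\{1,\frac{\min\{\ln n,D\}}{\ln k}\Big\}K_k(\cS).
\end{equation}

\paragraph{Data that need the factor $p$.}
Fix $m\ge1$ and consider words over the alphabet $\{\pm1\}^p$. Give each of the $p$ blocks an orthonormal basis $(e_v)$ indexed by the words $v$ of length less than $m$. To a word $w=(\sigma_1,\dots,\sigma_m)$ associate the vector $u_w$ with blocks
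\[
\bU_i^\top u_w=\frac1{\sqrt m}\sum_{s=1}^m\sigma_{s,i}\,e_{(\sigma_1,\dots,\sigma_{s-1})}\qquad(i=1,\dots,p).
\]
Each block is a unit vector. Let $V$ be the set of these $2^{pm}$ vectors.

Reveal the signs $\sigma_{s,i}$ of a uniformly random word one at a time, in increasing order of $s$. This exhibits $u_w$ as a walk with $pm$ steps, each of block norm $m^{-1/2}$. The walk $X=u_w/p$ therefore has $Q(X)=1/p$. It also has $M_0(X)\ge\ve{u_w}{X}-\frac12=\frac12$. By \eqref{eq:walk},
\begin{equation}\label{eq:global}
K(\cS_V)\ge p .
\end{equation}

\paragraph{Small subfamilies of the same data.}
Let $W$ be a nonempty set of at most $k$ words of length $m$. We construct a majorant at $0$ for the corresponding subfamily of $\cS_V$.

Below, $v$ ranges over the proper prefixes of words in $W$, including the empty word $\emptyset$. A \emph{child} $c$ of $v$ is a prefix of a word in $W$, possibly the whole word, that extends $v$ by one letter. For $y\in\R^W$ and any prefix $c$, let $y_c$ be the sum of the $y_w$ over the words $w\in W$ that begin with $c$. On $\Delta=\{y\ge0:y_\emptyset\le1\}$ define
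\[
Gy=\sum_{w\in W}y_wu_w,\qquad
\Psi(y)=\frac12\sum_vy_v^2+\sum_{w\in W}y_w\ln\frac{k\,y_w}{y_\emptyset},
\]
where $\Psi$ is extended to the boundary by continuity. We have $\Psi(0)=0$, and $\Psi\ge0$ because a distribution on $W$ has entropy at most $\ln k$. At each nonzero vertex of $\Delta$ the value of $\Psi$ is $\frac m2+\ln k$.

At an interior point of $\Delta$, the Hessian of the entropy term telescopes along the prefixes:
\begin{align*}
\nabla^2\Psi(y)[z,z]&=\sum_vz_v^2+\sum_{w\in W}\frac{z_w^2}{y_w}-\frac{z_\emptyset^2}{y_\emptyset}
=\sum_v\Big[z_v^2+\sum_{c\text{ child of }v}\frac{z_c^2}{y_c}-\frac{z_v^2}{y_v}\Big]\\
&\ge\sum_v\Big[z_v^2+\frac{(\sum_c|z_c|)^2-z_v^2}{y_v}\Big]
\ \ge\ \sum_v\Big(\sum_c|z_c|\Big)^2\ \ge\ m\,\|Gz\|_*^2 .
\end{align*}
The first inequality is Cauchy--Schwarz. The second uses $y_v\le1$ and $|z_v|\le\sum_c|z_c|$. The third holds because, in every block of $Gz$, the coefficient of $e_v$ has the form $m^{-1/2}\sum_c\pm z_c$.

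Put $K=1+2(\ln k)/m$ and
\[
\phi(x)=\max_{y\in\Delta}\Big\{\ve{Gy}{x}-\frac{\Psi(y)}{mK}\Big\}.
\]
This function is convex and vanishes at $0$. Testing the vertices of $\Delta$ gives $\phi\ge0$ and $\phi(x)\ge\ve{u_w}{x}-\frac12$ for $w\in W$. Write maximizers at $x+h$ and $x-h$ as $y+z$ and $y-z$. The Hessian bound and continuity give $\Psi(y+z)+\Psi(y-z)\ge2\Psi(y)+m\|Gz\|_*^2$. Therefore
\[
\phi(x+h)+\phi(x-h)-2\phi(x)\le2\ve{Gz}{h}-\frac{\|Gz\|_*^2}{K}\le K\|h\|^2 .
\]
So $\phi$ is a $K$-majorant, and \eqref{eq:starK} shows that $K_k(\cS_V)\le1+2(\ln k)/m$. With \eqref{eq:global},
\begin{equation}\label{eq:lower}
\Gamma(p,2^{pm}+1,k)\ \ge\ \frac{pm}{m+2\ln k}.
\end{equation}

\paragraph{Choice of parameters.}
Given $p$, $n$ and $k$, put
\[
q=\lfloor\log_2(n-1)\rfloor,\qquad m=\lceil\ln k\rceil\le2\ln k,\qquad p'=\min\{p,\lfloor q/m\rfloor\}.
\]
Use \eqref{eq:lower} with $p'$ blocks if $p'\ge1$, together with the trivial bound $\Gamma\ge1$. This gives
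\[
\Gamma(p,n,k)\ge\max\Big\{1,\frac{p'}3\Big\}\ge\frac{p'+1}4\ge\frac18\min\Big\{p,\frac{\ln n}{\ln k}\Big\},
\]
because $\lfloor q/m\rfloor+1\ge(q+1)/m$ and $q+1\ge\ln n$. For $m=1$ the blocks in the construction are scalar, and $\min\{p,q\}$ of them give the ratio $\min\{p,q\}/(1+2\ln k)$. Finally, the right side of \eqref{eq:lower} tends to $p$ as $m\to\infty$. Combining these bounds with \eqref{eq:localglobal} and with $K\le pK_2\le pK_k$, we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and $2\le k\le n$.
\begin{enumerate}
\item[(a)] For any norm on $\R^D$ and any family $\cS$ of at most $n$ triples, $K(\cS)\le C\frac{\ln n}{\ln k}K_k(\cS)$.
\item[(b)] For $p$ blocks of unrestricted dimensions,
\[
\frac18\min\Big\{p,\frac{\ln n}{\ln k}\Big\}\le\Gamma(p,n,k)\le\min\Big\{p,\ C\,\frac{\ln n}{\ln k}\Big\},
\qquad\text{and}\qquad\lim_{n\to\infty}\Gamma(p,n,k)=p .
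\]
\item[(c)] If all blocks are scalar ($D=p$), the best factor is $\max\{1,\min\{p,\ln n\}/\ln k\}$ up to absolute constants.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) answers the question behind \cite[Remark~2.2]{KGHN}. Already for two blocks, no dimension-free system of conditions on a bounded number of triples characterizes $\cF_{\bL,\bU}$. This covers conditions of any algebraic form, including those obtained by eliminating auxiliary points. For unbounded $n$, such a system cannot even replace the factor $p$ by a smaller constant. On the positive side, by (a), subsets of size $\lceil n^\delta\rceil$ determine the interpolation constant up to a factor $C/\delta$, for $0<\delta\le1$ and in every norm.
\end{remark}

\subsection{Conditions that can be checked in polynomial time}

A tractable condition might involve all the triples at once. To deal with this possibility, we identify $K(\cS_V)$ with a quantity from learning theory. Take scalar blocks, so that $\|\cdot\|=\|\cdot\|_1$, and let $V\subset\{\pm1\}^p$ be nonempty. Its \emph{Littlestone dimension} is the largest $d$ for which there are indices $j_t=j_t(\eps_1,\dots,\eps_{t-1})$, $t\le d$, with this property: for every $\eps\in\{\pm1\}^d$, some $u\in V$ has $u_{j_t}=\eps_t$ for all $t$. We use two published results.
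\begin{itemize}
\item Alon et al.~\cite{ABD}: for every $T$ and all indices $j_t=j_t(\eps_1,\dots,\eps_{t-1})$, one has $\E\max_{u\in V}\sum_{t\le T}\eps_tu_{j_t}\le C\sqrt{dT}$.
\item Manurangsi~\cite{Man}: under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm, given $V$ as an explicit list, approximates $d$ within a factor $o(\log(p|V|))$.
\end{itemize}

If $d\ge1$, the indices in the definition give a walk $X=d^{-1}\sum_{t\le d}\eps_te_{j_t}$ with $Q(X)=1/d$ and $M_0(X)\ge\frac12$. By \eqref{eq:walk}, $K(\cS_V)\ge d$.

For the converse, let $R_T$ be the supremum of $\E\rho_V(X)$ over walks with $T$ steps, all of norm at most $1$. In the backward induction for this supremum, the value is a convex function $\psi$ of the current position. The map $h\mapsto\psi(x+h)+\psi(x-h)$ is convex and even, so some $e_j$ maximizes it over the $\ell_1$ ball. Thus coordinate steps suffice. For any fixed $u_0\in V$,
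\[
\rho_V(x)\le|\ve{u_0}{x}|+\max_{u\in V}\ve{u}{x}+\max_{u\in V}\ve{u}{-x}.
\]
The first cited result, applied to $X$ and to $-X$, gives $R_T\le C\sqrt{(d+1)T}$.

Now let $X$ be any walk with $T$ steps and $Q(X)\le1$. We simulate it with short steps. Let $m_t$ be the least odd integer with $m_t\ge2T\|h_t\|^2$. Draw a sum $S_t$ of $m_t$ fresh signs, set $\eps_t=\operatorname{sign}S_t$, and move by $S_th_t/\E(|S_t|\mid m_t)$. By Khintchine's inequality, $\E(|S_t|\mid m_t)\ge\sqrt{m_t/2}$. So the new walk has at most $4T$ steps, each of norm at most $T^{-1/2}$. Given $\eps_1,\dots,\eps_T$, its endpoint has mean $X$. Jensen's inequality yields $\E\rho_V(X)\le R_{4T}/\sqrt T$, and hence $\tau(V)\le C\sqrt{d+1}$.

For the data \eqref{eq:star} we have $\omega_0=2\tau(V)^2$. Theorem~\ref{thm:scale} and \eqref{eq:starK} give $K(\cS_V)\le C(d+1)$. The family $\cS_V$ has $|V|+1$ triples with half-integer entries and can be written down in polynomial time. With the second cited result we obtain:

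\begin{theorem}\label{thm:hard}
If a nonempty set $V\subset\{\pm1\}^p$ has Littlestone dimension $d$, then $\max\{1,d\}\le K(\cS_V)\le C(d+1)$. Consequently, under randomized Gap-ETH, no polynomial-time algorithm approximates $K(\cS)$ within a factor $o(\ln n)$ for families of $n$ rational triples, where the blocks are scalar and $p$ is part of the input.
\end{theorem}

%=============================================
\section{Test on the cyclic BCD method}
\label{sec:test}

Fix $\bL$, $\bU$, $R$ and $N$. Write $\mathsf P(\eta)$ and $\mathsf P_1(\eta)$ for the values of \eqref{P} and \eqref{P1} at step size $\eta$, and put $\kappa=\min\{p,\kappa_{Np+2}\}$.

A feasible point of \eqref{P1} at step size $\eta/\kappa$ consists of $Np+2$ triples satisfying \eqref{eq:pair}. By Section~\ref{sec:bounds} it has an interpolant $f\in\cF_{\kappa\bL,\bU}$. The function $f/\kappa$ belongs to $\cF_{\bL,\bU}$ and is minimized at $x_*$. On this function, Algorithm~\ref{alg:bcd} with step size $\eta$ generates exactly the given points, and its final error is $(f_{Np}-f_*)/\kappa$. Hence $\mathsf P_1(\eta/\kappa)\le\kappa\,\mathsf P(\eta)$.

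One might hope that trajectories of Algorithm~\ref{alg:bcd} are easier to interpolate than general data. A logarithmic loss appears, however, within one cycle. Take $D=p\ge2$, $L_i=1$ and $\eta=1$. Run the algorithm from $x_0=(\frac12,\dots,\frac12,2)$ on
\[
F(x)=\sum_{j=1}^pH(\ve{e_j}{x}),\qquad
H(s)=\begin{cases}0,&s\le-\frac12,\\ \frac12(s+\frac12)^2,&|s|\le\frac12,\\ s,&s\ge\frac12.\end{cases}
\]
The first $p-1$ coordinates move in turn to $-\frac12$, and the last moves to $1$. The gradients are $g_t=e_{t+1}+\dots+e_p$ for $0\le t<p$, and $g_p=e_p$. The values are $f_t=\ve{g_t}{x_t}\ge1$. These triples satisfy \eqref{eq:pair}, because $F\in\cF_{\bL,\bU}$.

Add the triple $(x_*,g_*,f_*)=(0,0,\frac12)$, which does not come from $F$. We have $B_{*t}=\frac12$, $B_{t*}\ge\frac12$ and $\|g_t\|_\infty=1$. So the whole family is feasible for \eqref{P1} with $N=1$ and $R=\|x_0\|_2$.

Let $d=\lfloor\log_2p\rfloor$. Entry $j$ of $g_t$, for $t<p$, equals $1$ if $t<j$ and $0$ otherwise. Binary search over $t\in\{0,\dots,2^d-1\}$ therefore gives indices $j_s=j_s(\eps_1,\dots,\eps_{s-1})$, $s\le d$, such that for every $\eps$ some $g_t$ has entry $(1+\eps_s)/2$ at $j_s$ for all $s$. The walk $X=\frac2d\sum_s\eps_se_{j_s}$ satisfies $Q(X)=4/d$ and $\E M_*(X)\ge1-\frac12$. By \eqref{eq:walk}, an interpolant needs $K\ge d/4$.

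\begin{theorem}\label{thm:pep}
For all $p,N\ge1$ and $\eta>0$,
\[
\frac1\kappa\,\mathsf P_1\Big(\frac\eta\kappa\Big)\ \le\ \mathsf P(\eta)\ \le\ \mathsf P_1(\eta),
\qquad\kappa=\min\Big\{p,\ \big(\sqrt{2\ln(Np+2)}+\sqrt3\big)^2\Big\}.
\]
For $p\ge2$ scalar blocks, $L_i=1$, $N=\eta=1$ and a suitable $R$, Problem~\eqref{P1} has a feasible point with no interpolant in $\cF_{K\bL,\bU}$ for any $K<\frac14\lfloor\log_2p\rfloor$.
\end{theorem}

\begin{remark}
The relaxation thus bounds the true worst case from below as well as from above. Any guarantee that holds for Algorithm~\ref{alg:bcd} on $\cF_{\bL,\bU}$ in the setting of \eqref{P}, however it was proved, follows from \eqref{eq:pair} alone once the step is divided by $\kappa$ and the guarantee is multiplied by $\kappa$. For $p=10^6$ and $N=10^3$ we have $\kappa<67$, whereas comparison with Euclidean smoothness gives $10^6$. The argument does not use the cyclic order. It applies to any deterministic fixed-step block method, with $Np+2$ replaced by the number of sampled points.
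\end{remark}

%=============================================
\section{Conclusion}

For blocks of unrestricted dimensions, testing $k$ triples at a time costs a factor of order $\min\{p,\ln n/\ln k\}$ in the Lipschitz constants. The inequality used by Shi and Liu is therefore sufficient up to a logarithm, and no condition on a fixed number of points improves that order. The same logarithmic bound holds in every norm.

Our lower bounds concern the feasible points of the relaxations. We have not determined the ratio $\mathsf P_1(\eta)/\mathsf P(\eta)$ of optimal values at one and the same step size. We have also not optimized the absolute constant in the upper bound of Theorem~\ref{thm:main}.

\appendix

%=============================================
\section{Proof of Lemma~\ref{lem:norm}}

Adding \eqref{eq:upper} for $h$ and for $-h$ gives \eqref{eq:smooth}. Conversely, under \eqref{eq:smooth} the function $t\mapsto f(x+th)-\frac K2t^2\|h\|^2$ is continuous and midpoint concave, hence concave. It also differs from a convex function by a quadratic, so its one-sided derivatives agree. Thus all directional derivatives of the convex function $f$ are two-sided, and $f$ is differentiable. Concavity then gives \eqref{eq:upper}.

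For a convex function on a Euclidean space, \eqref{eq:upper} is equivalent to the gradient being $K$-Lipschitz. Hence $f\in\cF_{K\bL,\bU}$ if and only if \eqref{eq:upper} holds in the block norm for all $h$ supported on one block. A general $h\ne0$ is a convex combination of such vectors with the same norm:
\[
h=\sum_{i:\,\theta_i>0}\theta_ih^{(i)},\qquad\theta_i=\frac{\|\bU_i\bU_i^\top h\|}{\|h\|},\qquad h^{(i)}=\frac{\bU_i\bU_i^\top h}{\theta_i}.
\]
Since $f(x+h)\le\sum_i\theta_if(x+h^{(i)})$, inequality \eqref{eq:upper} extends to $h$. \qed

\section{Proof of Lemma~\ref{lem:Phi}}

Put $\lambda=\sqrt{\frac32\ln n}$ and $\gamma=\ln n+\lambda$. Define
\[
\Phi(v)=\inf_{t>0}J(v,t),\qquad J(v,t)=\gamma t+t\sum_{b=1}^n\exp\Big(\frac{v_b^2}{2t}-\gamma-1\Big).
\]
The map $(y,t)\mapsto te^{y/t}$ is convex and is increasing in $y$. So $J$ is jointly convex, and $\Phi$ is convex. Letting $t\to0$ gives $\Phi(0)=0$. The inequality $e^{z-1}\ge z$, applied to one term of the sum, gives $J(v,t)\ge v_b^2/2$ for each $b$.

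Let $v\ne0$. Then $J(v,t)\to\infty$ as $t\to0$ and as $t\to\infty$, and $\partial_t^2J>0$. So the minimizer $t$ is unique and depends smoothly on $v$, and $\Phi$ is twice differentiable at $v$. At this $t$ put
\[
z_b=\frac{v_b^2}{2t},\qquad\theta_b=e^{z_b-\gamma-1},\qquad s=\sum_b\theta_b .
\]
The equation $\partial_tJ=0$, followed by Jensen's inequality, gives
\[
\gamma=\sum_b\theta_b(z_b-1)=\sum_b\theta_b(\gamma+\ln\theta_b)\ge s\Big(\gamma+\ln\frac sn\Big)=s(\lambda+\ln s).
\]
If $s\ge1$, this implies $s\le\gamma/\lambda$. The same bound holds for $s<1$, since $\gamma\ge\lambda$.

The function $J(\cdot,t)$ lies above $\Phi$ and touches it at $v$. Therefore
\[
\nabla^2\Phi(v)[h,h]\le\sum_b\theta_b(1+2z_b)h_b^2\le(2\gamma+3s)\|h\|_\infty^2 ,
\]
and
\[
2\gamma+3s\le2\ln n+2\lambda+\frac{3\ln n}{\lambda}+3=\kappa_n .
\]
This proves \eqref{eq:smooth} on segments that avoid the origin. Since $n\ge2$, every segment is a limit of such segments, and continuity of $\Phi$ completes the proof. \qed

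\section{Proof of Lemma~\ref{lem:moments}}

The case $\tau(V)=0$ is trivial. The hypotheses on $\Theta$ are unchanged when its argument is rescaled, so assume $\tau(V)=1$. Write $\rho=\rho_V$ and $Q=Q(X)$. By \eqref{eq:tau}, $\rho\le\|\cdot\|$. Let $X_t$ be the partial sums of $X$, and put $\rho^*=\max_t\rho(X_t)$. We claim that for $\lambda>0$ and $0<\delta\le1$,
\begin{equation}\label{eq:good}
\PP(\rho^*>3\lambda,\ Q\le\delta^2\lambda^2)\le\delta\,\PP(\rho^*>\lambda).
\end{equation}

Let $\sigma$ be the first time at which $\rho(X_t)>\lambda$, and condition on a history up to that time. Form a walk $X'$ from the subsequent steps. Stop it as soon as $\rho(X')>\lambda$, or just before its sum of squared step norms would exceed $\delta^2\lambda^2$. This is a walk, because $h_t$ is known before $\eps_t$ is drawn. The definition of $\tau$ gives $\E\rho(X')\le\delta\lambda$. So $\rho(X')>\lambda$ has conditional probability at most $\delta$.

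On the event on the left of \eqref{eq:good}, we have $\rho(X_\sigma)\le\lambda+\delta\lambda\le2\lambda$, and the second stopping rule never applies. The triangle inequality then forces $\rho(X')>\lambda$. This proves \eqref{eq:good}.

It follows that $\PP(\rho^*/3>\lambda)\le\delta\,\PP(\rho^*>\lambda)+\PP(\sqrt Q/\delta>\lambda)$. Integrating against $d\Theta(\lambda)$ gives
\[
3^{-4}\,\E\Theta(\rho^*)\le\E\Theta(\rho^*/3)\le\delta\,\E\Theta(\rho^*)+\delta^{-4}\,\E\Theta(\sqrt Q).
\]
All these expectations are finite. With $\delta=1/162$ we obtain the lemma, with $C_0=162^5$. \qed

\section{Proof of Lemma~\ref{lem:sample}}

Write $\tau_m=\tau_m(V)$ and
\[
\alpha=\max_{m\ge k}\frac{\tau_m^2}{\ln m}.
\]
The maximum exists because $\tau_m$ is eventually constant. We must show that $\alpha\le C\tau_k^2/\ln k$, and we may assume $\alpha>0$. By \eqref{eq:tau}, $\alpha\le4\tau_k^2$. So we may also assume that $k$ exceeds a large absolute constant, and in particular that $k\ge4$.

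The idea is to cut a walk into short pieces and put exponential weights on $V$, as in prediction with expert advice~\cite{CL}. On one piece, all but a fraction $1/k$ of the weight is controlled by a sample of size $k$. The remaining weight is controlled by $\alpha$ itself, with a coefficient small enough to be absorbed.

\paragraph{Step 1: one piece.}
Let $\mu$ be a probability distribution on $V$, and let $Y$ be a walk with $Q(Y)\le s$. We show that, with $C_1=128C_0$,
\begin{equation}\label{eq:piece}
\E\ln\int e^{|\ve{u}{Y}|}\,d\mu(u)\ \le\ \Lambda:=\ln2+2\tau_k\sqrt s+\frac{C_1\alpha^2s^2}{\ln k}.
\end{equation}

For fixed $Y$, consider the decreasing rearrangement
\[
z(t)=\max\big\{y:\mu\{u:|\ve{u}{Y}|\ge y\}\ge t\big\},\qquad0<t\le1 .
\]
Let $W$ consist of $m$ independent samples from $\mu$, independent of $Y$. With probability at least $1-(1-1/m)^m\ge\frac12$ over $W$, we have $\rho_W(Y)\ge z(1/m)$. Hence $z(1/m)^r\le2\,\E_W\rho_W(Y)^r$ for $r=1$ and $r=4$. Now average over $Y$. The definition of $\tau_k$ and Lemma~\ref{lem:moments} give
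\begin{equation}\label{eq:quant}
\E z(1/k)\le2\tau_k\sqrt s,\qquad
\E z(1/m)^4\le2C_0\tau_m^4s^2\le2C_0\alpha^2s^2\ln^2m\quad(m\ge k).
\end{equation}

Put $m_j=k^{2^j}$, $q_j=z(1/m_j)$ and $\theta_j=\frac14\ln m_j$ for $j\ge0$. Since $z$ is nonincreasing,
\[
\int e^{|\ve{u}{Y}|}\,d\mu(u)=\int_0^1e^{z(t)}\,dt\le e^{q_0}+\sum_{j\ge1}\frac{e^{q_j}}{m_{j-1}}
=e^{q_0}+\sum_{j\ge1}\frac{e^{q_j-\theta_j}}{\sqrt{m_{j-1}}}.
\]
For $k\ge4$ we have $\sum_{j\ge1}m_{j-1}^{-1/2}\le1$. Therefore
\[
\ln\int e^{|\ve{u}{Y}|}\,d\mu(u)\le\ln2+q_0+\sum_{j\ge1}(q_j-\theta_j)_+\le\ln2+q_0+\sum_{j\ge1}\frac{q_j^4}{\theta_j^3}.
\]
By \eqref{eq:quant}, the $j$th term of the last sum has expectation at most $128C_0\alpha^2s^2/(2^j\ln k)$. Summing over $j$ proves \eqref{eq:piece}.

\paragraph{Step 2: many pieces.}
Choose $m\ge k$ with $\tau_m^2=\alpha\ln m$, and choose $W\subset V$ with $|W|\le m$ and $\tau(W)=\tau_m$. Let $S\ge s>0$, and let $X$ be a walk with $Q(X)\le S$.

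Replace by zero every step with $\|h_t\|^2>s/2$, and call the resulting walk $X'$. The norms of the deleted steps add up to at most $S\sqrt{2/s}$. By \eqref{eq:tau},
\[
\rho_W(X)\le\rho_W(X')+\tau_kS\sqrt{2/s}.
\]
Cut $X'$ into consecutive pieces, ending a piece as soon as its sum of squared step norms reaches $s/2$, or when the walk ends. After padding with empty pieces, there are $J=\lfloor2S/s\rfloor+1\le3S/s$ of them, say $Y_1,\dots,Y_J$. The cuts are stopping times. Conditionally on the history before it, each $Y_j$ is therefore a walk with $Q(Y_j)\le s$. Put
\[
Z_j=\sum_{u\in W}\exp\Big(\sum_{i\le j}|\ve{u}{Y_i}|\Big).
\]
Then $Z_0\le m$ and $\rho_W(X')\le\ln Z_J$. Moreover, $Z_j/Z_{j-1}=\int e^{|\ve{u}{Y_j}|}d\mu(u)$ for a distribution $\mu$ determined by the history before $Y_j$. Step 1 gives $\E\ln Z_J\le\ln m+J\Lambda$. Taking the supremum over $X$, we obtain
\begin{equation}\label{eq:boot}
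\sqrt{S\alpha\ln m}\ \le\ \ln m+S\Big(\frac3s+\frac{8\tau_k}{\sqrt s}+\frac{3C_1\alpha^2s}{\ln k}\Big).
\end{equation}

\paragraph{Step 3: absorption.}
Take
\[
c=\frac1{48C_1},\qquad s=\frac{c\ln k}{\alpha},\qquad S=\frac{4\ln m}{\alpha}\ge s .
\]
The left side of \eqref{eq:boot} equals $2\ln m$. Subtracting $\ln m$ and dividing by $S$ gives
\[
\frac\alpha4\le\frac{3\alpha}{c\ln k}+8\tau_k\sqrt{\frac{\alpha}{c\ln k}}+\frac\alpha{16}.
\]
We may assume $\ln k\ge48/c$, so the first term on the right is at most $\alpha/16$. Then $\alpha/8\le8\tau_k\sqrt{\alpha/(c\ln k)}$, that is,
\[
\alpha\le\frac{4096}{c}\cdot\frac{\tau_k^2}{\ln k}.
\]
This proves the lemma. \qed

\end{document}
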